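# Extrapolating the bounds of parametric timed automata: terminating synthesis for separated valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcile and André extended zone extrapolation to some parametric timed automata (PTAs) with unbounded monotone parameters, and stated that reachability synthesis is then exact if it terminates. We give a synthesis procedure for reachability and liveness that terminates on every PTA. Its output is a formula of mixed integer-real linear arithmetic. It is always sound, and it is complete on *separated* valuations. Roughly, these are the valuations for which, in each strongly connected component, small bounds are integers and no large lower bound is within a computable factor of a large upper bound. Neither condition can be dropped. In particular, the integer solutions are effectively Presburger-definable whenever no component combines unbounded lower bounds with unbounded upper bounds, for any number of clocks and parameters. We also show that the earlier extrapolation for unbounded parameters is unsound over the rationals, and give a sound replacement.

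## 1 Introduction

Timed automata (TAs) [AD94] model systems whose timing constants are known. Parametric timed automata [AHV93] allow unknown constants, and *synthesis* asks for the values that ensure a property. Even the existence of such a value is undecidable. Synthesis procedures therefore give up termination, restrict the automata, or are complete only for some valuations.

### 1.1 Related works

*Extrapolation.* In a TA, clock values above the largest constant need not be distinguished [DT98, BBLP06]. André, Lime and Roux [ALR26] adapt this idea to bounded parameter domains. Their algorithms terminate, are sound, and are complete for integer valuations.

Arcile and André [AA22] consider unbounded domains. They treat L-PTAs and U-PTAs, whose parameters all act as lower bounds or all as upper bounds. They also treat the classes bPTA+L and bPTA+U, which have further bounded parameters. Their correctness statements assume termination.

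*Parameter synthesis for PTAs.* Bozzelli and La Torre [BLT09] solve synthesis for L-PTAs and for U-PTAs with integer parameters. Exact synthesis is also known for bounded integer parameters [JLR15], for one clock [ALM20], and when parametric guards are accompanied by an update of all clocks [ALR21].

If lower-bound and upper-bound parameters are mixed freely, solution sets have no effective representation for which intersection with linear equations can be tested for emptiness [JLR15]. With integer parameters, the existence of a solution is undecidable for three clocks and one parameter [BBLS15], and for two clocks and two parameters [TW26].

### 1.2 Contributions

Our main result, Theorem 1, removes both the termination hypothesis and the syntactic restrictions of [AA22], and it covers liveness. Its completeness is limited to separated valuations, and Proposition 2 shows that both separation conditions are needed.

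For the classes of [AA22], with parameters bounded below, all integer valuations are separated. The same holds for the larger class of *one-sided* PTAs (Corollary 1). In that class a parameter may be a lower bound in one component and an upper bound in another, and it may occur in equalities between components. Solution sets need not be monotone, nor finite unions of polyhedra.

For L-PTAs and U-PTAs, the integer solution sets were already computable by [BLT09]. For these classes we obtain the whole reachability relation, jointly in the integer parameters, the clock values and the duration (Proposition 3).

The main step is to extrapolate the *bounds*. In the middle of a long run, large separated bounds can be replaced by fixed constants without changing the duration. Pumping for a single kind of bound is the idea of [BLT09], and the interplay of short and long stretches recalls Bojańczyk and Colcombet [BC06]. We also use the definability theorem of Comon and Jurski [CJ99], and a split into small and large values in the style of Rackoff [Rac78].

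*Outline.* Section 2 fixes notation. Section 3 examines extrapolation on unbounded PTAs and states the main theorem. Section 4 proves the replacement of bounds. Sections 5 and 6 treat reachability and liveness, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and guards

Clocks take values in $\mathbb R_{\ge0}$. A parameter valuation $v$ takes values in $\mathbb Q$.

An *atom* is an inequality $x\bowtie\theta$, where $x$ is a clock and $\theta$ is an affine function of the parameters with integer coefficients. It is *lower* if ${\bowtie}\in\{>,\ge\}$ and *upper* if ${\bowtie}\in\{<,\le\}$. Its *bound* under $v$ is $v(\theta)$. A guard is a conjunction of atoms, and an equality counts as two atoms.

A *formula* is a first-order formula over $(\mathbb R,+,<,0,1,\mathbb Z)$. This theory is decidable [Wei99]. Every definable set is effectively a finite union of sums $Z+D$, with $Z\subseteq\mathbb Z^n$ Presburger-definable and $D\subseteq[0,1)^n$ a finite union of polyhedra [BFL08].

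### 2.2 Parametric timed automata

A PTA $\mathcal A$ has a finite set $L$ of locations, an initial location, a set of accepting locations, and a rational interval domain for each parameter. It has finitely many edges, each with a guard and a set of clocks to reset. Substituting $v$ for the parameters gives the TA $v(\mathcal A)$.

An invariant can be copied onto the edges entering and leaving its location. This may create clock-free conditions, whose finitely many truth assignments can be treated separately. We therefore assume that there are no invariants.

A state $s$ consists of a location and a value $s(x)$ for each clock. In the initial state all clocks are zero. A run is a sequence of delays and edges, and its duration is the sum of its delays.

We write $\mathsf{Reach}_{\mathcal A}(v,s,s',t)$ if $v(\mathcal A)$ has a run of duration $t$ from $s$ to $s'$. A run is *accepting* if infinitely many of its edges enter accepting locations. As in [AA22], its duration may be finite.

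Given a number $M(x)$ for each clock, write $s\equiv_M s'$ if the locations agree and each clock $x$ either has the same value in both states or exceeds $M(x)$ in both. A single number $M$ stands for a constant function. We use three known facts.

**Fact 1** [BBLP06]. If $M(x)$ is at least every bound on $x$, then $\equiv_M$-equivalent states can perform the same delays and edges, and they remain equivalent.

**Fact 2** [AD94]. For integer bounds at most $B$, region equivalence has finite, computable index. Region-equivalent states can follow the same sequences of edges, possibly with different delays, and end in region-equivalent states.

**Fact 3** [CJ99, FQSW20]. The reachability relation between the states of a TA is effectively definable by a formula. Durations are included by adding a clock that is never reset.

*Computation problems.* Given $T\subseteq L$, a valuation in the domain is a *reachability solution* if $v(\mathcal A)$ reaches $T$ from its initial state. It is a *liveness solution* if $v(\mathcal A)$ has an accepting run from that state.

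## 3 Extrapolation on unbounded PTAs

### 3.1 Constant and parametric clock bounds

The algorithm $\mathsf{EEF}$ of [AA22] explores symbolic states, which are sets of clock and parameter values at a location. After each edge it closes the symbolic state under $\equiv_M$. A branch stops at a target or at a repeated symbolic state. The output is the union of the parameter projections of the target states.

To choose $M$, Propositions 2 and 3 of [AA22] replace each unbounded parameter by a computed constant. This is unsound.

**Example 1.** Consider the U-PTA with initial location $\ell_0$, target $\ell_f$, and these edges.

| Edge | Guard | Reset |
|---|---|---|
| $e_1:\ell_0\to\ell_1$ | $x=1$ | $x$ |
| $e_2:\ell_1\to\ell_0$ | $1\le y\le 1+p\ \wedge\ x\le1$ | $y$ |
| $e_3:\ell_0\to\ell_f$ | $x=1\wedge y=0\wedge z\le q$ | none |

The $n$-th firing of $e_1$ is at time $n$. The $n$-th firing of $e_2$ is at a time $n+r_n$, where $r_0=0$ and $r_{n-1}\le r_n\le\min(1,r_{n-1}+p)$. Edge $e_3$ requires $r_n=1$. The solutions are therefore given by

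$$p>0\quad\text{and}\quad q\ge\lceil 1/p\rceil+1. \tag{1}$$

Take the domain $p\in[1/m,1]$, $q\ge0$. In both propositions, the constant $M(z)$ does not depend on the integer $m$. Choose $m>M(z)$.

After $n$ rounds, the exact symbolic state at $\ell_0$ is $z=x+n\wedge 0\le x-y\le\min(1,np)$. Since $e_1$ and $e_2$ do not test $z$, the algorithm computes the $\equiv_M$-closure of this set. That closure is the same for all $n\ge m$, so the algorithm terminates. The closure allows every $z>M(z)$, so the output contains $(p,q)=(1/m,M(z)+1)$. This valuation violates (1).

Soundness is restored by applying Fact 1 separately to each valuation. Let $M_v(x)$ be the maximum of $0$ and the bounds on $x$ under $v$. Let $\mathsf{Ext}$ close the section of a symbolic state at each $v$ under $\equiv_{M_v}$. By quantifier elimination, $\mathsf{Ext}$ is computable on finite unions of polyhedra.

**Proposition 1.** *For every PTA, if $\mathsf{EEF}$ with $\mathsf{Ext}$ terminates, it returns exactly the reachability solutions.*

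*Proof.* Let $\mathsf{Succ}_e$ be the symbolic successor along $e$. Fact 1 gives $\mathsf{Ext}\circ\mathsf{Succ}_e\circ\mathsf{Ext}=\mathsf{Ext}\circ\mathsf{Succ}_e$, and $\mathsf{Ext}$ preserves parameter projections. So the state computed along a path projects onto exactly the valuations for which that path is feasible. This proves soundness.

For a solution $v$, a shortest feasible path to $T$ repeats no computed state, since the part between two repetitions could be deleted. That path is therefore explored. ∎

The harder problem is termination.

### 3.2 Separated valuations

An edge is a *total reset* if it resets every clock. Delete the total resets from the control graph. The strongly connected components of what remains, each with its internal edges, are the *components* of $\mathcal A$.

For a PTA or component $\mathcal S$, let $\Gamma(\mathcal S)$ be the set of atoms of $\mathcal S$ whose clock is reset by some edge of $\mathcal S$.

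**Definition 1 (Separation).** A valuation is *$(B,N)$-separated on* a set $\Gamma$ of atoms if:

- **(S1)** every bound of an atom of $\Gamma$ that lies in $[0,N]$ is an integer;
- **(S2)** whenever $\lambda>B$ and $\mu>B$ are the bounds of a lower and an upper atom of $\Gamma$, we have $\lambda\ge N\mu$ or $\mu\ge N\lambda$.

It is *$(B,N)$-separated for $\mathcal A$* if it is so on $\Gamma(\mathcal S)$ for every component $\mathcal S$.

Separation is definable, passes to subsets of $\Gamma$, and becomes stronger as $N$ grows. Atoms outside the sets $\Gamma(\mathcal S)$ are unrestricted.

**Theorem 1.** *Given any PTA $\mathcal A$, a target set $T$ and $B\in\mathbb N$, one can compute an integer $N$ and a formula $\varphi$ such that:*

1. *Soundness: every valuation satisfying $\varphi$ is a reachability solution.*
2. *Completeness: every reachability solution that is $(B,N)$-separated for $\mathcal A$ satisfies $\varphi$.*

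*The same holds for liveness solutions.*

Call $\mathcal A$ *one-sided* if, in each component $\mathcal S$, either all lower atoms or all upper atoms of $\Gamma(\mathcal S)$ have bounds that are bounded above on the domain. Every bPTA+L or bPTA+U with parameters bounded below is one-sided.

**Corollary 1.** *For a one-sided PTA, the sets of integer reachability solutions and integer liveness solutions are effectively Presburger-definable. More generally, for each integer $D\ge1$ one can compute $N$ and formulas that are exact on every valuation for which each bound in the sets $\Gamma(\mathcal S)$ is a multiple of $1/D$ or exceeds $N$.*

*Proof.* Multiply all terms $\theta$ by $D$, which only rescales time. Choose $B$ large enough that (S2) is vacuous on the domain, and apply Theorem 1. The stated valuations satisfy (S1). Finally, the integer points of a definable set form an effectively Presburger-definable set. ∎

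**Example 2.** Take a loop with guard $2\le x\le p$ that resets $x$, and an edge to the target with guard $x=0\wedge y=q$. This PTA is one-sided, although $q$ is both a lower and an upper bound. The target is reachable if and only if $2n\le q\le np$ for some $n\in\mathbb N$.

This condition is nonlinear, but it becomes definable when $p$ is an integer or is large. For $p=2$ it says that $q\in2\mathbb N$. For $p=3$ it says that $q\in\{0\}\cup[2,3]\cup[4,\infty)$. For every rational $p\ge4$ it says that $q\in\{0\}\cup[2,\infty)$.

**Proposition 2.** *Theorem 1 fails if either (S1) or (S2) is omitted. Without (S1), it fails already for U-PTAs.*

*Proof.* In Example 1, take $p\in[0,1]$, $q\ge0$ and $B=2$, so that (S2) is vacuous. The sections of (1) at integer values of $q$ give infinitely many different sets of rationals $p\in[0,1)$. By the decomposition in Section 2.1, a definable set has only finitely many such sections.

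In Example 2, change the loop guard to $x=p$. All integer valuations satisfy (S1). The positive integer solutions are those where $p$ divides $q$, and divisibility is not Presburger-definable. ∎

## 4 Extrapolating the bounds

We first show how to cut far from the ends of long intervals, at several scales at once.

**Lemma 1.** *Let $k\ge1$ and $\sigma=25k$. Consider at most $k$ families of bounded real intervals. In family $j$, the intervals have disjoint interiors and length at least $\lambda_j\ge\sigma$. Let $W$ be a positive integer with $W\ge\lambda_j$ for all $j$. Among any $W$ consecutive integers, there is one whose distance from every endpoint in family $j$ is at least $\lambda_j/\sigma$, for all $j$.*

*Proof.* The endpoints that can exclude one of these integers lie in an interval of length $3W$. In family $j$, left endpoints are at least $\lambda_j$ apart, and so are right endpoints. Hence at most $2(3W/\lambda_j+1)\le8W/\lambda_j$ endpoints matter. Each excludes at most $2\lambda_j/\sigma+1\le3\lambda_j/\sigma$ integers. In total, at most $24kW/\sigma<W$ integers are excluded. ∎

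### 4.1 Marked graphs

**Definition 2 (Marked graph).** A *marked graph* is a directed graph with finitely many vertices, parallel edges allowed, together with subgraphs $G_1,\dots,G_k$. Each index $j$ is declared lower or upper.

A *$j$-stretch* of a path is a maximal subpath lying in $G_j$. It may be a single vertex, and it may touch an end of the path. For a real vector $c$, a path is *$c$-valid* if every $j$-stretch has length at least $c_j$ for lower $j$, and at most $c_j$ for upper $j$.

**Definition 3 (Spread vector).** A *layering* is an ordered partition of the indices into layers, each containing only lower indices or only upper indices. A vector $c$ is *$N$-spread* along it if all $c_j\ge N$, and $c_{j'}\ge Nc_j$ whenever $j'$ is in a later layer than $j$. We put $\|c\|=\max(1,c_1,\dots,c_k)$.

Ratios within a layer are arbitrary. The next lemma says that, for long paths, only the layering matters.

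**Lemma 2.** *From $n\ge1$ and $k$ one can compute integers $K,N\ge2$ with the following property. Take a marked graph with at most $n$ vertices and at most $k$ indices, and vectors $c,d$ that are $N$-spread along the same layering. Suppose there is a $c$-valid path of length $\tau\ge N\|c\|$. Then for every integer $\tau'\ge N\|d\|$ with $\tau'\equiv\tau\pmod K$, there is a $d$-valid path of length $\tau'$ with the same endpoints.*

*Proof.* We use induction on $k$. For $k=0$, the powers of the Boolean adjacency matrix take at most $N=2^{n^2}$ values. From exponent $N$ on, they have period $K=N!$.

For $k\ge1$, let $K,N_0$ be the constants for $(4^kn,k-1)$. Put

$$\sigma=25k,\qquad m=(k+1)4^kn^2K,\qquad N=100\,\sigma mKN_0 .$$

We may assume that there are exactly $k$ indices. Let $J$ be the last layer, and let $c^-,d^-$ be the restrictions of $c,d$ to the other indices. Put $\beta=\lceil N_0\|c^-\|\rceil$ and $\beta'=K\lceil N_0\|d^-\|\rceil$. For $j\in J$ we have

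$$50m\beta\le c_j\le\frac{\tau}{50m},\qquad 50m\beta'\le d_j\le\frac{\tau'}{50m}. \tag{2}$$

*Cutting into blocks.* Apply Lemma 1 to the stretches of the lower indices $j\notin J$, with $\lambda_j=c_j$ and $W=\beta$. While more than $3\beta$ edges remain, cut at a position given by that lemma, at an offset in $[\beta,2\beta)$. This divides the path into *blocks* with lengths in $[\beta,3\beta]$.

For $j\notin J$, define

$$(\tilde c_j,\tilde d_j)=\begin{cases}(c_j/\sigma,\ d_j)&\text{if $j$ is lower,}\\ (c_j,\ d_j/2)&\text{if $j$ is upper.}\end{cases}$$

Both vectors are $N_0$-spread. Every block is $\tilde c$-valid. Indeed, upper stretches only get shorter, while a lower stretch truncated by a cut either fills the block or retains length at least $c_j/\sigma$.

*Replacing blocks.* Call a stretch of a block *inner* if it touches neither end of the block. For each $j\in J$, a deterministic automaton reading a block can keep track of four cases:

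- the path so far lies in $G_j$;
- the current vertex is outside $G_j$, and no inner stretch has been completed;
- the current stretch began after the first vertex, and no inner stretch has been completed;
- an inner stretch has been completed.

The *profile* of a block consists of its endpoints and the final states of these automata. There are at most $4^kn^2$ profiles.

Apply the induction hypothesis to the product of the graph with these automata, marked by the preimages of $G_j$ for $j\notin J$. It gives each block a $\tilde d$-valid *replacement* with the same profile. The replacement can have any length that is at least $\beta'$ and congruent to the old length modulo $K$.

Every path obtained by concatenating replacements is $d^-$-valid. Lower stretches can only grow under concatenation. For an upper index $j\notin J$, no replacement lies entirely in $G_j$, since $\beta'>d_j/2$. A $j$-stretch therefore consists of at most two parts, each of length at most $d_j/2$.

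It remains to satisfy the indices of $J$ and obtain length $\tau'$.

*Case 1: $J$ is lower.* By (2), for $j\in J$ every $j$-stretch contains a whole block. This property is equivalent to the following two conditions: no block has an inner $j$-stretch, and every block boundary lying in $G_j$ is adjacent to a block lying in $G_j$. Here the two ends of the path count as boundaries. Both conditions depend only on the profiles of adjacent blocks.

Suppose two blocks have the same profile and end at positions congruent modulo $K$. Delete everything after the first, up to and including the second. This preserves the two conditions, the endpoints, and the length modulo $K$. Repeating the deletion leaves at most $m$ blocks.

Give each block but the last a replacement with length in $[\|d\|,2\|d\|]$. This is possible because $K\le\beta'\le\|d\|$. The length left for the last block is at least $\|d\|$ by (2), and it has the right residue. Every $j$-stretch with $j\in J$ now contains a whole replacement, so its length is at least $d_j$.

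*Case 2: $J$ is upper.* View the blocks as the edges of a walk whose vertices are pairs (vertex, position modulo $K$). There are at most $nK$ such pairs.

By (2), we can form $nK$ consecutive groups of blocks, each of total length in $(\|c\|,2\|c\|]$. For every $j\in J$, each group contains a block not lying in $G_j$. Two group boundaries give the same pair. Hence the walk factors as $XYZ$, where $Y$ is closed and contains such a block for every $j\in J$.

Keep one such block in $Y$ for each $j\in J$, and delete cycles from the remaining portions of $X$, $Y$ and $Z$. Each of the three then has at most $m$ blocks. Every walk $XY^iZ$ has the original endpoints and the original length modulo $K$. It has at most $2m$ consecutive blocks lying in any $G_j$ with $j\in J$.

Choose $i$ so that the number $h$ of blocks is as large as possible subject to $h\le\tau'/(2\beta')$. Since $\tau'/(2\beta')\ge2m$, this gives

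$$2\beta'h\le\tau'\le4\beta'h .$$

Start with the least permitted replacement lengths, which lie in $[\beta',2\beta')$. Their sum is at most $\tau'$ and is congruent to $\tau'$. Increase the lengths in steps of $K$, by at most $3\beta'$ each, until the sum equals $\tau'$. All lengths stay below $5\beta'$. So for $j\in J$, every $j$-stretch has length at most $5\beta'(2m+2)\le d_j$. ∎

### 4.2 Marked timed automata

A *marked TA* is a TA whose control graph is marked. We assume its bounds are integers at most $B$, where $B\ge2$. A *$j$-period* of a run is a maximal part that stays in $G_j$. Validity is defined as before, with durations of periods in place of lengths of stretches.

**Lemma 3.** *From a marked TA one can compute $N_1$ with the following property. Let $c,d$ be $N_1$-spread along the same layering, and let $t\ge N_1\max(\|c\|,\|d\|)$ be an integer. If a $c$-valid run of duration $t$ leads from $s$ to a state $\equiv_B s'$, then so does a $d$-valid run of duration $t$.*

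*Proof.* We use extra clocks to remember fractional parts, a device similar to one in [FQSW20]. Let $f$ be the vector of fractional parts of the clocks in $s'$. Write $r\approx r'$ if the extended states $(r,f,0)$ and $(r',f,0)$ are region-equivalent for the constant $B$. The number of classes has a computable bound $n$ independent of $f$. The class of $s'$ is exactly its $\equiv_B$-class.

Suppose $r\approx r'$, and take a run of duration $1$ from $r$. By Fact 2, the same edges can be followed from $r'$, with the extra clocks never reset. The last extra clock forces the duration to be $1$. The others end at $f+1$, with the same fractional parts and below $B$. So the two final states are again $\approx$-equivalent.

Form a graph whose vertices are the $\approx$-classes. Its edges are the runs of duration $1$ in which every period of a lower index contains the first or the last state. Its $j$-th subgraph consists of the classes with location in $G_j$ and the unit runs staying in $G_j$. By the previous paragraph, every path from the class of $s$ lifts to a run from $s$ with the same sequence of edges.

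In a concatenation of unit runs, a stretch of length $l$ corresponds to a period with duration in $[l,l+2]$. Every other period has duration at most $1$.

Let $N$ come from Lemma 2 and put $N_1=2N\ge4$. The given run yields a path that is valid for $c$ with its lower coordinates halved. Lemma 2 gives a path of the same length, with the same endpoints, that is valid for $d$ with its upper coordinates halved. Its lift is $d$-valid. ∎

## 5 Reachability synthesis

The reachability part of Theorem 1 follows from a statement that also retains clock values and durations.

**Proposition 3.** *Given a PTA $\mathcal A$ and $B\in\mathbb N$, one can compute $N$ and a formula that agrees with $\mathsf{Reach}_{\mathcal A}(v,s,s',t)$ whenever $v$ is $(B,N)$-separated on $\Gamma(\mathcal A)$.*

For a bPTA+L or bPTA+U with parameters bounded below, and $B$ large enough, this covers all integer valuations in the domain.

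### 5.1 Removing one atom

Fix an atom $\gamma$ on a clock $x$. Let $\mathcal A^\top$ be $\mathcal A$ with $\gamma$ erased from all guards. Let $\mathcal A^\bot$ be $\mathcal A$ without the edges that use $\gamma$. A *$\gamma$-piece* is one of the following:

1. a run of $\mathcal A^\bot$;
2. a run of $\mathcal A^\top$ that does not reset $x$, with $\gamma$ true in its first and last states;
3. if $\gamma$ is upper, a run of $\mathcal A^\top$ that starts with $x=0$ and lasts less than the bound of $\gamma$;
4. a single discrete transition of $\mathcal A$.

Pieces of the first three kinds are described by the reachability relations of automata without $\gamma$.

**Lemma 4.** *Every $\gamma$-piece is a run of $\mathcal A$. A run of $\mathcal A$ that never resets $x$, or that lasts less than the bound of $\gamma$, is a concatenation of at most four $\gamma$-pieces.*

*Proof.* The atom holds throughout pieces of kinds 2 and 3, which proves the first claim.

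For the second, consider the part of the run before the first reset of $x$. Cut it at the first use of $\gamma$ if $\gamma$ is lower, and at the last use if $\gamma$ is upper. This gives at most two pieces, of kinds 1 and 2. The first reset, if there is one, is a piece of kind 4. Afterwards $x$ stays below the bound, so the rest is of kind 1 or 3. ∎

### 5.2 Normal automata

A PTA is *normal* if its atoms are of two sorts:

- atoms with constant integer bounds at most $B$, where $B\ge2$;
- atoms $\gamma_j=(x_j\bowtie_jc_j)$ for $1\le j\le k$, where the $c_j$ are distinct parameters and each clock $x_j$ occurs in no other atom.

An atom $\gamma_j$ may be used on any number of edges. Index $j$ is lower or upper according to $\gamma_j$. Clocks other than the $x_j$ are *ordinary*.

**Lemma 5.** *For a normal PTA, one can compute $N$ and a formula that agrees with $\mathsf{Reach}(c,s,s',t)$ whenever $c$ is $N$-spread along some layering.*

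*Proof.* We use induction on $k$. The case $k=0$ is Fact 3.

Let $k\ge1$. There are finitely many layerings, and being spread along one is a linear condition, so we fix the layering. We take $N$ at least $B$, and at least the constants given by the finitely many uses of the induction hypothesis below.

**Step 1: short runs.** For each fixed integer $C$, the relation $\mathsf{Reach}$ restricted to $t\le C\|c\|$ is definable. Choose $j$ with $c_j=\|c\|$, and cut the run into $C+1$ parts of duration less than $c_j$. By Lemma 4, the run consists of at most $4(C+1)$ $\gamma_j$-pieces. Each is definable by induction.

**Step 2: long runs.** We construct a formula $\Psi(c,s,s',t)$ with two properties:

- $\mathsf{Reach}(c,s,s',t)$ implies $\Psi(c,s,s',t)$;
- $\Psi(c,s,s',t)$ implies that a run of duration $t$ leads from $s$ to a state $\equiv_{\|c\|}s'$.

Build a marked TA $\mathcal B$ on the ordinary clocks. Its locations are those of $\mathcal A$, extended with a status *active*, *yes* or *no* for each $j$. The statuses obey these rules.

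- An edge resetting $x_j$ sets status $j$ nondeterministically to *active* or *no*. Other edges of $\mathcal A$ preserve it.
- An additional unguarded edge changes *active* to *yes* if $j$ is lower, and to *no* if $j$ is upper.
- The test $\gamma_j$ is replaced by "status $j$ is *yes*" if $j$ is lower, and by "status $j$ is *active*" if $j$ is upper.

Upper indices never have status *yes*. The subgraph $G_j$ consists of the locations where $j$ is active and the edges between them that do not reset $x_j$.

Let $N_1$ come from Lemma 3. Put $\sigma=25k$ and $\delta_j=c_j/(2\sigma)$, and require $N\ge8\sigma N_1$. Let $d_j=N_1^i$ when $j$ is in the $i$-th layer. Define

$$(\hat c_j,\check c_j)=\begin{cases}(\delta_j,\ 2c_j)&\text{if $j$ is lower,}\\ (c_j,\ \delta_j/2)&\text{if $j$ is upper.}\end{cases}$$

The vectors $\hat c$, $\check c$ and $d$ are $N_1$-spread along the layering, and their coordinates are at most $2\|c\|$. Lemma 3 therefore makes them interchangeable for integer durations at least $2N_1\|c\|$.

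The vector $d$ is constant. We can check $d$-validity with $k$ extra clocks, so the $d$-valid runs have a definable reachability relation by Fact 3.

The formula $\Psi$ has two alternatives. The first is that $t\le(2N_1+5)\|c\|$ and $\mathsf{Reach}(c,s,s',t)$ holds. The second is that there are states $s_1,s_2$, with statuses, and three runs whose durations sum to $t$:

- a *prefix* in $\mathcal A$ from $s$ to $s_1$, of duration at most $2\|c\|$;
- a $d$-valid *middle* in $\mathcal B$ from $s_1$ to a state $\equiv_Bs_2$ on the ordinary clocks, of integer duration at least $2N_1\|c\|$;
- a *suffix* in $\mathcal A$ from $s_2$ to $s'$, with duration in $(\|c\|,3\|c\|]$.

The statuses at $s_1$ and $s_2$ must satisfy these junction conditions.

| Index | At $s_1$ | At $s_2$ |
|---|---|---|
| lower | *yes* implies that $\gamma_j$ holds | *no* implies $x_j=0$ |
| upper | *active* implies $x_j\le c_j-\delta_j$ | *active* implies $x_j\ge\delta_j$, and *no* implies $x_j>c_j$ |

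By Step 1, all of this is definable.

*Every run satisfies $\Psi$.* Suppose $t>(2N_1+5)\|c\|$. A *lifetime* of $x_j$ extends from one reset to the next, or to the end of the run. We regard the first lifetime as starting at time $-s(x_j)$.

Give status *no* to the lifetimes in which $\gamma_j$ is not used. In the others, keep $j$ active from the start until the first use if $j$ is lower, and until the last use if $j$ is upper. Active intervals then have length at least $c_j$ for lower $j$, and at most $c_j$ for upper $j$.

Apply Lemma 1 to the active intervals of length at least $\lambda_j=c_j/2$. It gives integer times

$$t_1\in[0,2\|c\|],\qquad t_2\in[t-3\|c\|,\ t-\|c\|),$$

both at distance at least $\delta_j$ from the endpoints of these intervals, for all $j$. Let $s_1,s_2$ be states of the run at these times. The part between them is $\hat c$-valid and lasts at least $2N_1\|c\|$. Lemma 3 provides a $d$-valid middle.

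The lower condition at $s_1$ is immediate. If an upper index is active there, its interval is either shorter than $c_j/2$ or continues for at least $\delta_j$. In both cases $x_j\le c_j-\delta_j$.

We now adjust the clocks $x_j$ in $s_2$. If the status is *no*, then $\gamma_j$ is not used again before the next reset, so we may assign the value required by the table. If an upper index is active with $x_j<\delta_j$, its interval is shorter than $c_j/2$. We may then raise $x_j$ to $\delta_j$, because its remaining uses occur at values below $\delta_j+c_j/2<c_j$. The suffix stays feasible.

This adjustment can change the final value of a clock not reset in the suffix, but that value exceeds $\|c\|$ both before and after. We therefore let $\Psi$ accept any final state $\equiv_{\|c\|}$-equivalent to the end of the suffix. This closure is definable, and it does not affect the second property required of $\Psi$.

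*Every solution of $\Psi$ gives a run.* Only the second alternative needs proof. By Lemma 3, replace the middle with a $\check c$-valid one. Its edges and delays can be followed in $\mathcal A$ from $s_1$:

- A lower atom is used only in status *yes*. Either it has held since $s_1$, or its lifetime has included an active period of duration at least $2c_j$.
- An upper atom is used only in an active period, of duration at most $\delta_j/2$. That period began with a reset, or at $s_1$ with $x_j\le c_j-\delta_j$.

Let $\tilde s_2$ be the state reached. Its ordinary clocks are $\equiv_B$-equivalent to those of $s_2$.

For a lower index, either $\gamma_j$ already holds in $\tilde s_2$, or the status is *no* and $\tilde s_2(x_j)\ge0=s_2(x_j)$.

For an active upper index, the final period is shorter than the middle and so began with a reset. Hence $\tilde s_2(x_j)\le\delta_j/2\le s_2(x_j)$. For an upper index with status *no*, the suffix cannot use $\gamma_j$ before resetting $x_j$.

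Thus the suffix can be followed from $\tilde s_2$. Clocks reset in the suffix end with the same values. All other clocks end above $\|c\|$ in both versions. This proves the second property.

**Step 3: exact final values.** Factor a run as $\rho_0e_1\rho_1\cdots e_h\rho_h$, where the $e_i$ are the transitions performing the last reset of some clock. The number $h$ is at most the number of clocks. Let $Y_i$ be the set of clocks reset by none of $e_{i+1},\dots,e_h$. Then $\rho_i$ resets no clock of $Y_i$.

The final formula guesses the edges $e_i$, the intermediate states, and durations summing to $t$. It describes each $e_i$ exactly. It describes $\rho_i$ by the formula $\Psi$ of the automaton without the edges that reset a clock of $Y_i$. It also requires the clocks of $Y_i$ to increase by the duration of $\rho_i$. We take $N$ large enough for these finitely many automata.

Every run satisfies this formula. Conversely, Step 2 and Fact 1 turn a satisfying guess into a run, one factor at a time. The states of that run are $\equiv_{\|c\|}$-equivalent to the guessed ones, and at both ends of $\rho_i$ they agree exactly on $Y_i$. The agreement passes through $e_{i+1}$, because this edge resets every clock of $Y_{i+1}\setminus Y_i$. Since $Y_h$ contains all clocks, the run ends in $s'$. ∎

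### 5.3 General automata

*Proof of Proposition 3.* We use induction on the number $a$ of atoms. If some atom is on a clock that is never reset, Lemma 4 reduces the claim to automata with fewer atoms and no larger set $\Gamma$. So assume that all atoms belong to $\Gamma(\mathcal A)$.

For an integer $B'\ge2$, consider the finitely many normal automata obtained by treating each atom in one of two ways:

- replace its term by an integer in $[-1,B']$, where $-1$ represents all negative bounds;
- replace its term by a fresh parameter, and its clock by a private copy that is reset with the original.

Let $F(B')>B'$ be an integer at least as large as all their constants from Lemma 5. Put $B_0=\max(B,2)$, $B_{i+1}=F(B_i)$ and $N=B_{a+1}$.

Let $v$ be $(B,N)$-separated. One of the $a+1$ intervals $(B_i,B_{i+1}]$, for $0\le i\le a$, contains no bound. By (S1), the bounds at most $B_i$ are negative or integers.

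Sort the remaining bounds, and group maximal sequences of atoms of the same kind into layers. By (S2), these bounds form a $B_{i+1}$-spread vector. Lemma 5 therefore applies to the corresponding normal automaton.

In its formula, substitute the original terms for the fresh parameters, and the original clocks for their copies. Conjoin the linear conditions on $v$ that describe this case. The disjunction over all cases is the required formula. ∎

*Proof of Theorem 1 for reachability.* Apply Proposition 3 to each component and take the largest $N$.

A run without total resets consists of at most $|L|$ runs inside components, joined by single edges. A run with the fewest edges between two given states has at most $|L|$ total resets, since each leads to a state in which all clocks are zero. Hence the relation $s\to^*s'$ is definable on separated valuations, by a bounded number of compositions.

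Let $\varphi$ state that $v$ is in the domain, that $v$ is separated, and that the initial state reaches a state with location in $T$. ∎

## 6 Beyond reachability

*Proof of Theorem 1 for liveness.* An accepting run either performs infinitely many total resets or eventually stays in one component. In the latter case its duration is infinite or finite.

For each of these three cases, we give a definable condition that holds when such a run exists and that implies the existence of an accepting run. Their disjunction, conjoined with the domain and separation conditions, is the required formula. We enlarge $N$ to cover the finitely many further uses of Proposition 3.

*Infinitely many total resets.* The condition is that some reachable state $s$ has a discrete transition to a state $s'$ in an accepting location, with $s'\to^*s$. This clearly yields an accepting run. Conversely, a run of this kind visits some state with all clocks zero infinitely often, which gives such a cycle.

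*Infinite duration inside a component $\mathcal S$.* Add to $\mathcal S$ a clock $z$, reset on the edges entering accepting locations. Add the atom $z\le u$ to all edges, where $u$ is a fresh parameter.

The condition asks for a reachable state $s$ of $\mathcal S$ and a positive integer $u$, at least $N$ times every bound of $\mathcal S$. From $s$ with $z=0$, the extended automaton must have runs of arbitrarily large duration that end with $z\le u$. The choice of $u$ preserves separation, so Proposition 3 makes this condition definable.

Such runs enter accepting locations arbitrarily many times. Since $v$ is rational, $v(\mathcal S)$ has a finite region graph after rescaling. That graph then has an accepting cycle reachable from the region of $s$, which yields an accepting run.

Conversely, take an accepting run of infinite duration from $s$. Add an auxiliary clock that may be reset whenever it is at least $1$. The region graph has a reachable cycle containing both an accepting entry and such a reset. Follow this cycle forever, using Fact 1 to cap all delays at a constant larger than $1$ and than every bound. The resulting run has infinite duration and bounded gaps between accepting entries. So the condition holds for every sufficiently large $u$.

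*Finite duration inside a component $\mathcal S$.* The condition asks for a reachable state $s$, a set $Y$ of clocks, and a run $\rho$ of $\mathcal S$ from $s$ to a state $s'$ with the same location. The run must enter an accepting location and reset only clocks of $Y$. With $t$ its duration, we also require:

- each clock outside $Y$ satisfies the same atoms in $s$ and in $s'$;
- each $x\in Y$ is zero in $s$ if and only if it is zero in $s'$, and $s(x)+t$ is less than every positive bound.

This is definable by Proposition 3, applied to the edges of $\mathcal S$ that reset only clocks of $Y$.

If the condition holds, repeat $\rho$ forever, multiplying its delays by $2^{-i}$ in round $i\ge1$. The total duration is $t$. Clocks outside $Y$ stay between their values in $s$ and $s'$, where their atoms have constant truth values. Clocks of $Y$ stay below all positive bounds, and they are zero at the same positions as in $\rho$. All guards therefore hold, and the run is accepting.

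Conversely, take an accepting run of finite duration, and let $Y$ be the set of clocks that it resets infinitely often. Their values tend to zero, as does the remaining duration. Eventually the other clocks are no longer reset and their atoms keep their truth values. Choose two sufficiently late accepting entries with the same location and the same set of zero clocks. The part between them is the required $\rho$. ∎

## 7 Conclusion and perspectives

### 7.1 Conclusion

Large separated bounds can be replaced by constants in the middle of a long run. This gives a terminating synthesis procedure for reachability and liveness on all PTAs, sound everywhere and complete on separated valuations. For one-sided PTAs it solves both problems exactly over the integers, or over the rationals with any fixed denominator.

### 7.2 Future works

We have not optimized $N$ or implemented the procedure, and the constants in the proofs are very large. Finding the complexity of synthesis for one-sided PTAs is a natural next step. Another is to use Lemma 3 as an acceleration inside a zone-based exploration.

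## References

- **[AA22]** J. Arcile, É. André. Zone extrapolations in parametric timed automata. NFM 2022. Numbering follows arXiv:2203.13173.
- **[AD94]** R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
- **[AHV93]** R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. STOC 1993.
- **[ALM20]** É. André, D. Lime, N. Markey. Language preservation problems in parametric timed automata. *LMCS* 16(1), 2020.
- **[ALR21]** É. André, D. Lime, M. Ramparison. Parametric updates in parametric timed automata. *LMCS* 17(2), 2021.
- **[ALR26]** É. André, D. Lime, O. H. Roux. Dense integer-complete synthesis for bounded parametric timed automata. *LMCS* 22(2), 2026.
- **[BBLP06]** G. Behrmann, P. Bouyer, K. Larsen, R. Pelánek. Lower and upper bounds in zone-based abstractions of timed automata. *STTT* 8(3), 2006.
- **[BBLS15]** N. Beneš, P. Bezděk, K. Larsen, J. Srba. Language emptiness of continuous-time parametric timed automata. ICALP 2015.
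- **[BC06]** M. Bojańczyk, T. Colcombet. Bounds in ω-regularity. LICS 2006.
- **[BFL08]** F. Bouchy, A. Finkel, J. Leroux. Decomposition of decidable first-order logics over integers and reals. TIME 2008.
- **[BLT09]** L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. *Formal Methods in System Design* 35(2), 2009.
- **[CJ99]** H. Comon, Y. Jurski. Timed automata and the theory of real numbers. CONCUR 1999.
- **[DT98]** C. Daws, S. Tripakis. Model checking of real-time reachability properties using abstractions. TACAS 1998.
- **[FQSW20]** M. Fränzle, K. Quaas, M. Shirmohammadi, J. Worrell. Effective definability of the reachability relation in timed automata. *Information Processing Letters* 153, 2020.
- **[JLR15]** A. Jovanović, D. Lime, O. H. Roux. Integer parameter synthesis for real-time systems. *IEEE Transactions on Software Engineering* 41(5), 2015.
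- **[Rac78]** C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6, 1978.
- **[TW26]** H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
- **[Wei99]** V. Weispfenning. Mixed real-integer linear quantifier elimination. ISSAC 1999.
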